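\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,cite}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Gauss}{\mathcal{N}(\boldsymbol{0},\boldsymbol{I}_{N})}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\mle}{\mathrm{mle}}

\begin{document}

\title{Direct and Converse Theorems in Maximum Likelihood Estimation of Geometrically Uniform Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how much signal-to-noise ratio (SNR) is lost in additive white Gaussian noise when the posterior mean estimator is replaced with the maximum likelihood (ML) estimator. The signal is uniformly distributed on a geometrically uniform set, i.e.\ an orbit of a compact group of orthogonal matrices. Constant-amplitude sparse signals are a special case. The direct theorem is non-asymptotic: If the SNR is multiplied by $\rho>1$, the square error of the ML estimator is at most $2+2/(\sqrt{\rho}-1)$ times the minimum mean-square error (MMSE) at the original SNR. Thus, the two estimators have the same threshold for vanishing normalized square error. Furthermore, one has an all-or-nothing transition if and only if the other does. The converse theorem constructs signals with sublinear sparsity for which the factor cannot be smaller than $2+1/(\rho-1)$. It also shows that the optimality does not extend to partial recovery. Suppose that the MMSE is at most a fraction $m\in(0,1)$ of the prior variance. In the worst case, the SNR factor needed for the ML estimator to have non-vanishing correlation with the signal lies between $1+m/\{2(1-m)\}$ and $1+3m/(1-m)$. This loss is unbounded as $m\to1$, even for binary sparse signals.
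\end{abstract}

\section{Introduction}
\subsection{Motivation}
\IEEEPARstart{C}{onsider} a signal $\x\in\mathbb{R}^{N}$ with prior distribution $\mu$, observed through the additive white Gaussian noise (AWGN) channel
\begin{equation} \label{AWGN}
\y_{a}=a\x+\z,\quad \z\sim\Gauss.
\end{equation}
The noise $\z$ is independent of $\x$, and the amplitude $a\geq0$ is known. We refer to $a^{2}$ as the signal-to-noise ratio (SNR). The posterior mean estimator is optimal in terms of the square error. The maximum likelihood (ML) estimator simply returns the signal point nearest to $\y_{a}/a$. This paper investigates the loss caused by the latter choice.

The starting point is a result of Takeuchi~\cite{Takeuchi26} for $k$-sparse signals with a uniformly random support, discrete non-zero values, and noise variance $\sigma^{2}/\log(N/k)$. Let $u_{\mathrm{min}}$ and $u_{\mathrm{max}}$ be the smallest and largest non-zero amplitudes, and assume $\log k/\log N\to\gamma<1$. The square error of the ML estimator was proved to be $o(k)$ for $\sigma^{2}<u_{\mathrm{min}}^{2}/2$, which is also the threshold of a separable Bayesian estimator~\cite{Takeuchi25}. For $\sigma^{2}>u_{\mathrm{max}}^{2}/2$ and small $\gamma$, no estimator was found to improve asymptotically on the zero vector. For constant amplitude and small $\gamma$, therefore, the ML estimator attains the optimal threshold.

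This optimality was obtained by computing two thresholds separately and observing that they agree. It raises two questions. Does the agreement survive for structured signals, whose thresholds may be impossible to compute? Does it survive when the signal can be recovered only partially, a regime left open in \cite{Takeuchi26}?

Other sharp results that the author knows of concern individual models. Niles-Weed and Zadik~\cite{NilesWeed20} established an all-or-nothing transition of the minimum mean-square error (MMSE) for sparse tensors. Corinzia {\em et al.}~\cite{Corinzia21} studied the same transition for the ML estimator, with the first and second moment methods. For spherical rank-one tensors, the ML estimator is known to attain the optimal threshold for partial recovery~\cite{Jagannath20}.

General results are of two kinds. The first kind concerns rates. For convex signal sets, the ML error is governed by a local Gaussian width, and it can be far from the minimax rate~\cite{Chatterjee14}. Conditions for rate optimality are given in \cite{Prasadan24}. These comparisons lose constant factors and do not locate thresholds. The second kind concerns integrals over all amplitudes. Liu~\cite{Liu25} used permutation symmetry to relate Gaussian widths to rate-distortion integrals. Zadik~\cite{Zadik26} expressed the Gaussian width as an integral of the ML error and compared it with the integrated MMSE. See also \cite{SubGaussian26} for integrals of the Bayes risk. An integral comparison does not tell at which SNR the ML error becomes small.

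This paper gives a comparison at each SNR, with an arbitrarily small SNR margin. The first question has a positive answer for every signal set that looks the same from each of its points. The second question has a negative answer, and the worst-case loss is determined up to a constant factor.

\subsection{Contributions}
The contributions are an achievability result, a converse result, and the two-sided bounds that follow from them. Throughout this paper, $\mu$ has a bounded support and a positive variance $V=\E[\|\x-\E[\x]\|^{2}]$.

\begin{definition}[cf.\ \cite{Slepian68,Forney91}]
A set $\mathcal{X}\subset\mathbb{R}^{N}$ is geometrically uniform if it is an orbit of a compact group of orthogonal matrices. Its uniform prior is the unique probability measure on $\mathcal{X}$ that is invariant under the group.
\end{definition}

Examples are the $k$-sparse vectors with non-zero values in $\{u\}$ or $\{\pm u\}$, the permutations of a fixed vector, the edge indicators of all copies of a graph in a complete graph, and binary linear codes with antipodal signaling. Rank-one tensors formed from a spherical, binary, or constant-amplitude sparse vector are also included.

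The direct theorems hold for a slightly more general estimator. Among all estimators whose output has the distribution $\mu$, let $\hat{\x}_{a}$ be the one that maximizes $\E[\langle\y_{a},\hat{\x}_{a}\rangle]$, or equivalently the expected log-likelihood. We call it the calibrated ML estimator. For the uniform prior on a geometrically uniform set, {\em it is the ordinary ML estimator}. See Proposition~\ref{proposition_ML}. Define
\begin{align}
\mmse(a)&=\E[\|\x-\E[\x|\y_{a}]\|^{2}],\\
\mle(a)&=\E[\|\x-\hat{\x}_{a}\|^{2}].
\end{align}
The value $\mle(a)=2V$ means that $\hat{\x}_{a}$ is uncorrelated with $\x$.

\begin{theorem}[Achievability] \label{theorem_direct}
For every prior with bounded support and all $0<a<b$, the calibrated ML estimator satisfies
\begin{equation} \label{area_bound}
\int_{a}^{b}\mle(t)dt\leq 2b\,\mmse(a),
\end{equation}
\begin{equation} \label{main_bound}
\mle(b)\leq\frac{2b}{b-a}\,\mmse(a).
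\end{equation}
\end{theorem}

The next bound is stronger when the MMSE is close to $V$.

\begin{theorem}[Partial Recovery] \label{theorem_weak}
For every prior with bounded support and all $a,b>0$, let $\epsilon=1-\mmse(a)/V$. Then, the calibrated ML estimator satisfies
\begin{equation} \label{weak_bound}
1-\frac{\mle(b)}{2V}\geq\epsilon-\frac{a}{b}\sqrt{2\epsilon}.
\end{equation}
\end{theorem}

Neither bound depends on the dimension or on the size of the signal set. They imply the following asymptotic statement.

\begin{corollary} \label{corollary_threshold}
Take any sequence of geometrically uniform sets with uniform priors and variances $V_{N}>0$, and any scale $a_{N}>0$. For $c>0$, let $m_{N}(c)=\mmse(ca_{N})/V_{N}$ and $e_{N}(c)=\mle(ca_{N})/V_{N}$.
\begin{enumerate}
\item The thresholds for vanishing error coincide:
\begin{equation}
\inf\{c: e_{N}(c)\to0\}=\inf\{c: m_{N}(c)\to0\}.
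\end{equation}
\item Let $c_{*}\in(0,\infty)$. The convergence $m_{N}(c)\to1(c<c_{*})$ holds for all $c\neq c_{*}$ if and only if $e_{N}(c)\to2\cdot1(c<c_{*})$ holds for all $c\neq c_{*}$.
\end{enumerate}
\end{corollary}

In particular, the constant-amplitude case of \cite[Theorem~1]{Takeuchi26} follows from the achievability of the separable Bayesian estimator, with no analysis of ML error events. The signal set in \cite{Takeuchi26} is not geometrically uniform for $u_{\mathrm{min}}<u_{\mathrm{max}}$. In that case, Theorems~\ref{theorem_direct} and \ref{theorem_weak} apply to the calibrated estimator only.

The converse uses sparse signals whose non-zero elements lie in one of $L$ disjoint blocks. Two sets are considered.
\begin{itemize}
\item For $\epsilon\in(0,1)$, the set $\mathcal{A}_{\epsilon}$ has blocks of length $d+1$. The active block is $(\sqrt{\epsilon},\sqrt{1-\epsilon}\,\bv)$, with any unit vector $\bv\in\mathbb{R}^{d}$.
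\item For rational $p\in(0,1)$, the set $\mathcal{B}_{p}$ has blocks of length $d$, where $k=pd$ is an integer. The active block consists of $k$ ones and $d-k$ zeros in any order.
\end{itemize}
Both sets are geometrically uniform. The group is generated by permutations of the blocks, together with orthogonal transformations of $\bv$ or permutations within a block, respectively. Let $Z\sim\mathcal{N}(0,1)$, and define $\theta$ and $\tau>0$ by
\begin{equation} \label{theta_tau}
Q(\theta)=p,\quad \tau^{2}=\mathrm{Var}[(Z-\theta)_{+}].
\end{equation}

\begin{theorem}[Converse] \label{theorem_converse}
Fix $\gamma\in(0,1)$ and $s>0$. Let $L$ and $d$ tend to infinity with $\log d/\log(Ld)\to\gamma$, so that the signals have sublinear sparsity with exponent $\gamma$. Assume the uniform priors.
\begin{enumerate}
\item Consider $\mathcal{A}_{\epsilon}$ and $a^{2}=2s\log L$. If $s>1/\epsilon$, then $\limsup\mmse(a)/V\leq1-\epsilon$. If $s<(1+\epsilon)/(2\epsilon^{2})$, then $\mle(a)/V\to2$.
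\item Consider $\mathcal{B}_{p}$ and $a^{2}=2sk^{-1}\log L$. If $s>1/p$, then $\limsup\mmse(a)/V\leq1-p$. If $s<\tau^{2}/p^{3}$, then $\mle(a)/V\to2$. The ratio $\tau^{2}/p^{2}$ of the two bounds on $s$ exceeds $1$ for every $p$, and it is asymptotic to $1/\{p\log(1/p)\}$ as $p\to0$.
\end{enumerate}
\end{theorem}

The second set consists of binary sparse vectors, as in the numerical study of \cite{Takeuchi26}. Clustering the support, with the noise rescaled accordingly, is enough to make the ML estimator lose arbitrarily many decibels.

To state the two-sided bounds, let $C(\rho)$ be the supremum of $\mle(\sqrt{\rho}a)/\mmse(a)$ over all $a>0$ and all geometrically uniform sets, in all dimensions. For $m\in(0,1)$, let $\rho_{*}(m)$ be the infimum of all $\rho>0$ with the following property: There is some $\eta>0$ such that, for all those sets and all $a>0$,
\begin{equation} \label{penalty}
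\mmse(a)\leq mV\;\Longrightarrow\;\mle(\sqrt{\rho}a)\leq(2-\eta)V.
\end{equation}
Thus, $\rho_{*}(m)$ is the worst-case SNR factor that the ML estimator needs in order to beat a random guess.

\begin{corollary} \label{corollary_two_sided}
We have $C(1)=\infty$. For all $\rho>1$ and $m\in(0,1)$,
\begin{equation} \label{C_bounds}
2+\frac{1}{\rho-1}\leq C(\rho)\leq2+\frac{2}{\sqrt{\rho}-1},
\end{equation}
\begin{equation} \label{penalty_bounds}
\frac{1}{2}\cdot\frac{m}{1-m}\leq\rho_{*}(m)-1\leq3\cdot\frac{m}{1-m}.
\end{equation}
\end{corollary}

The bounds~(\ref{C_bounds}) have the same limit $2$ as $\rho\to\infty$, and their ratio tends to $4$ as $\rho\downarrow1$. Since $C(1)=\infty$, the SNR margin in Theorem~\ref{theorem_direct} cannot be removed. The exact values of $C(\rho)$ and $\rho_{*}(m)$ are not determined in this paper.

\subsection{Organization}
Section~\ref{sec2} proves Theorems~\ref{theorem_direct} and \ref{theorem_weak} and Corollary~\ref{corollary_threshold}. Section~\ref{sec3} proves Theorem~\ref{theorem_converse} and Corollary~\ref{corollary_two_sided}. It also shows that the ordinary ML estimator needs the symmetry assumption. Open problems are given in Section~\ref{sec4}. The appendix contains the proofs of three lemmas.

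\subsection{Notation}
The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. We write $1(\cdot)$ for the indicator function and $t_{+}=\max\{t,0\}$. The density of $\Gauss$ is $\phi$, and $Q(t)=\mathbb{P}(Z>t)$. The Kullback-Leibler divergence $D(\cdot\|\cdot)$ and the mutual information $I(\cdot;\cdot)$ are measured in nats. We abbreviate $I(\x;\y_{a})$ to $I(a)$. An event holds with high probability if its probability tends to $1$.

\section{Direct Part} \label{sec2}
\subsection{Maximum Likelihood Estimation}
Translating $\mu$ translates both estimators and leaves their errors unchanged. In this section, therefore, we assume $\E[\x]=\boldsymbol{0}$ and $\E[\|\x\|^{2}]=V$. For $a\geq0$, define
\begin{equation} \label{F}
F(a)=\sup\E[\langle\y_{a},\tilde{\x}\rangle],
\end{equation}
where the supremum is over all joint distributions of $(\y_{a},\tilde{\x})$ with $\tilde{\x}\sim\mu$. The quantity $F(0)$ is the Gaussian width of a measure, which goes back to Fernique. See \cite{Liu25}.

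The vector $\y_{a}$ has a density, and both marginals have finite second moments. Under these conditions, Brenier's theorem~\cite{Brenier91} states that the supremum is attained by a unique joint distribution, in which $\tilde{\x}$ is a function of $\y_{a}$. This function is the calibrated ML estimator $\hat{\x}_{a}$.

Estimators with output distribution $\mu$ have been studied in \cite{Blau18,Freirich21,Garcia24}. A posterior sample has the square error $2\,\mmse(a)$, and transporting the posterior mean to $\mu$ does no worse. The estimator $\hat{\x}_{a}$ transports the observation itself, so that those results do not bound its error.

\begin{proposition} \label{proposition_ML}
Let $\mu$ be the uniform prior on a geometrically uniform set $\mathcal{X}$. For $a>0$, the ML estimator is almost surely unique and equal to $\hat{\x}_{a}$.
\end{proposition}
\begin{IEEEproof}
All points of $\mathcal{X}$ have the same norm. Thus, the ML estimator maximizes $\langle\y_{a},\x'\rangle$ over $\x'\in\mathcal{X}$. The maximum is a finite convex function of the observation. It is differentiable almost everywhere, and the maximizer is unique at every point of differentiability.

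The maximizer commutes with the group action, and the distribution of $\y_{a}$ is invariant. Hence, the distribution of the ML estimator is an invariant probability measure on $\mathcal{X}$, which must be $\mu$. The ML estimator is then feasible in (\ref{F}). It is optimal because it maximizes the integrand pointwise.
\end{IEEEproof}

This is the only use of symmetry in the direct part. Define the two correlations
\begin{align}
r(a)&=\E[\langle\x,\hat{\x}_{a}\rangle]=V-\frac{1}{2}\mle(a),\label{r}\\
q(a)&=\E[\|\E[\x|\y_{a}]\|^{2}]=V-\mmse(a).
\end{align}
The following lemma is the counterpart of the area identity in \cite{Zadik26}.

\begin{lemma} \label{lemma_area}
The function $r$ is non-decreasing, with $r(0)=0$. For all $0\leq a<b$,
\begin{equation} \label{area}
F(b)-F(a)=\int_{a}^{b}r(t)dt.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{proof_lemma_area}.
\end{IEEEproof}

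\subsection{Proof Overview}
By Lemma~\ref{lemma_area}, a lower bound on $F(b)$ yields an upper bound on the ML error. To obtain such a bound, we keep the estimate $\hat{\x}_{a}$ and change the transmitted signal. A new signal $\x'$ is drawn near $\hat{\x}_{a}$, and the observation is modified so that it becomes a correct channel output for $\x'$. The old estimate is then a good candidate in the new problem.

The first lemma provides $\x'$. The Gaussian identity in its proof is familiar from second moment computations~\cite{Banks18}.

\begin{lemma} \label{lemma_replica}
Given $\y_{a}$, draw $\x'$ from the posterior distribution, independently of $\x$. Let $\kappa_{a}$ be the joint distribution of $(\x,\x')$. Both marginals of $\kappa_{a}$ are $\mu$, and
\begin{equation} \label{replica_moments}
\E[\langle\x,\x'\rangle]=q(a),\quad \E[\|\x-\x'\|^{2}]=2\,\mmse(a),
\end{equation}
\begin{equation} \label{replica_information}
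I(\x;\x')\leq\min\{I(a),\,a^{2}q(a)\}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{proof_lemma_replica}.
\end{IEEEproof}

The second lemma modifies the observation. It is a conditional form of Talagrand's transportation inequality~\cite{Talagrand96}. The idea of converting a divergence bound into a coupling is due to Marton~\cite{Marton86}.

\begin{lemma} \label{lemma_transport}
Let $\bv$ and $\bw$ be random vectors in $\mathbb{R}^{N}$. Suppose that $K=\E[D(P_{\bv|\bw}\|\Gauss)]$ is finite. Then, the probability space can be enlarged to carry a vector $\z'\sim\Gauss$ that is independent of $\bw$ and satisfies $\E[\|\bv-\z'\|^{2}]\leq2K$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{proof_lemma_transport}.
\end{IEEEproof}

The key point is that the divergence to be paid in Lemma~\ref{lemma_transport} is bounded by a quantity that reappears as a gain. This cancellation allows $b/a$ to be arbitrarily close to $1$.

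\subsection{Proof of Theorem~\ref{theorem_direct}}
Write $\y=\y_{a}$ and $\hat{\x}=\hat{\x}_{a}$. Since $\hat{\x}\sim\mu$ holds, we can draw $\x'$ so that $(\hat{\x},\x')\sim\kappa_{a}$ and $\y\to\hat{\x}\to\x'$ is a Markov chain. The data-processing inequality and Lemma~\ref{lemma_replica} imply
\begin{equation} \label{information_order}
I(\x';\y)\leq I(\x';\hat{\x})\leq I(a).
\end{equation}
Define
\begin{equation} \label{Delta}
\Delta=\E[\langle\y,\x\rangle]-\E[\langle\y,\x'\rangle]=aV-\E[\langle\y,\x'\rangle].
\end{equation}

We first measure how far $\y$ is from a channel output for $\x'$. Let $\bv=\y-a\x'$ and $K=\E[D(P_{\bv|\x'}\|\Gauss)]$. With the density $f$ of $\y$, we have
\begin{align}
K&=I(\x';\y)+\E\left[\log\frac{f(\y)}{\phi(\y-a\x')}\right],\\
I(a)&=\E\left[\log\frac{\phi(\y-a\x)}{f(\y)}\right].
\end{align}
All terms are finite because $\mu$ has a bounded support. Adding the two identities and using $\E[\|\x'\|^{2}]=\E[\|\x\|^{2}]$, we obtain
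\begin{align}
K+I(a)&=I(\x';\y)+\frac{1}{2}\E\left[\|\y-a\x'\|^{2}-\|\y-a\x\|^{2}\right]\nonumber\\
&=I(\x';\y)+a\Delta.
\end{align}
From (\ref{information_order}) we arrive at
\begin{equation} \label{K_bound}
0\leq K\leq a\Delta.
\end{equation}

We next apply Lemma~\ref{lemma_transport} with $\bw=\x'$. It gives $\z'\sim\Gauss$ independent of $\x'$ such that the modification
\begin{equation}
\bxi=\z'-\bv=a\x'+\z'-\y
\end{equation}
satisfies $\E[\|\bxi\|^{2}]\leq2a\Delta$. The independence of $\z'$ and $\x'$ implies
\begin{equation} \label{gain}
\E[\langle\bxi,\x'\rangle]=aV-\E[\langle\y,\x'\rangle]=\Delta.
\end{equation}
Furthermore, the Cauchy-Schwarz inequality and (\ref{replica_moments}) yield
\begin{align}
\E[\langle\bxi,\hat{\x}-\x'\rangle]&\geq-2\sqrt{a\Delta\,\mmse(a)}\nonumber\\
&\geq-\Delta-a\,\mmse(a). \label{loss}
\end{align}
The quantity $\Delta$ cancels in the sum of (\ref{gain}) and (\ref{loss}):
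\begin{equation} \label{net}
\E[\langle\bxi,\hat{\x}\rangle]\geq-a\,\mmse(a).
\end{equation}

The vector $b\x'+\z'$ has the same distribution as $\y_{b}$, while $\hat{\x}$ has the distribution $\mu$. Thus, this pair is feasible in the definition of $F(b)$. Using $b\x'+\z'=\y+(b-a)\x'+\bxi$, (\ref{replica_moments}), and (\ref{net}), we have
\begin{align}
F(b)&\geq\E[\langle\y,\hat{\x}\rangle]+(b-a)\E[\langle\x',\hat{\x}\rangle]+\E[\langle\bxi,\hat{\x}\rangle]\nonumber\\
&\geq F(a)+(b-a)\{V-\mmse(a)\}-a\,\mmse(a)\nonumber\\
&=F(a)+(b-a)V-b\,\mmse(a).
\end{align}
Substituting (\ref{area}) and (\ref{r}) proves (\ref{area_bound}). Since $\mle$ is non-increasing by Lemma~\ref{lemma_area}, the left-hand side of (\ref{area_bound}) is at least $(b-a)\,\mle(b)$. This proves (\ref{main_bound}).

\subsection{Proof of Theorem~\ref{theorem_weak}}
We repeat the construction, starting from pure noise. Let $\hat{\x}=\hat{\x}_{0}$, which is a function of $\z$ with $\E[\langle\z,\hat{\x}\rangle]=F(0)$. Draw $\x'$ so that $(\hat{\x},\x')\sim\kappa_{a}$ and $\z\to\hat{\x}\to\x'$ is a Markov chain. Since $\z$ is standard Gaussian, Lemma~\ref{lemma_replica} implies
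\begin{equation}
\E[D(P_{\z|\x'}\|\Gauss)]=I(\z;\x')\leq R,
\end{equation}
with $R=\min\{I(a),a^{2}q(a)\}$.

Lemma~\ref{lemma_transport} gives $\z'\sim\Gauss$ independent of $\x'$ with $\E[\|\z'-\z\|^{2}]\leq2R$. As before, the pair $(b\x'+\z',\hat{\x})$ is feasible for $F(b)$. Thus,
\begin{align}
F(b)&\geq b\,q(a)+F(0)+\E[\langle\z'-\z,\hat{\x}\rangle]\nonumber\\
&\geq b\,q(a)+F(0)-\sqrt{2RV}.
\end{align}
Lemma~\ref{lemma_area} now yields
\begin{equation} \label{weak_area}
b\,r(b)\geq\int_{0}^{b}r(t)dt\geq b\,q(a)-\sqrt{2RV}.
\end{equation}
Using $R\leq a^{2}q(a)$ and $q(a)=\epsilon V$, and dividing by $bV$, we obtain (\ref{weak_bound}).

\subsection{Proof of Corollary~\ref{corollary_threshold}}
We always have $m_{N}(c)\leq e_{N}(c)$. On the other hand, (\ref{main_bound}) shows that $m_{N}(c)\to0$ implies $e_{N}(c')\to0$ for every $c'>c$. This proves the first statement.

For the second statement, suppose $m_{N}(c)\to1(c<c_{*})$. We have just seen $e_{N}(c)\to0$ for $c>c_{*}$. Lemma~\ref{lemma_area} and the Cauchy-Schwarz inequality imply
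\begin{equation}
0\leq r(a)=\E[\langle\E[\x|\y_{a}],\hat{\x}_{a}\rangle]\leq\sqrt{q(a)V}.
\end{equation}
Hence, $e_{N}(c)\to2$ holds for $c<c_{*}$.

Conversely, suppose $e_{N}(c)\to2\cdot1(c<c_{*})$. Then, $m_{N}(c)\to0$ holds for $c>c_{*}$. Fix such $c$ and apply (\ref{weak_area}) with $a=b=ca_{N}$ and $R\leq I(a)$. The relation between mutual information and MMSE~\cite{Guo05} states $I(a)=\int_{0}^{a}t\,\mmse(t)dt$. Dividing (\ref{weak_area}) by $a_{N}V_{N}$, we have
\begin{align}
\int_{0}^{c}\left\{1-\frac{e_{N}(t)}{2}\right\}dt&\geq c\{1-m_{N}(c)\}\nonumber\\
&\quad-\left\{2\int_{0}^{c}t\,m_{N}(t)dt\right\}^{1/2}.
\end{align}
By bounded convergence, the left-hand side tends to $c-c_{*}$, and the integral of $t\,m_{N}(t)$ over $(c_{*},c)$ tends to zero. Thus,
\begin{equation}
\liminf_{N\to\infty}2\int_{0}^{c_{*}}t\,m_{N}(t)dt\geq c_{*}^{2}.
\end{equation}
Since $m_{N}$ is non-increasing and at most $1$, this forces $m_{N}(t)\to1$ for every $t<c_{*}$.

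\section{Converse Part} \label{sec3}
\subsection{Proof Overview}
In both signal sets, the active block is the sum of a fixed pattern and a high-dimensional part that is too weak to be estimated. A simple estimator detects the fixed pattern and ignores the rest. The ML estimator fits the high-dimensional part to the noise in every block. The quality of this fit fluctuates from block to block, and the fluctuation acts as additional noise.

We use two standard facts. First, the maximum of $L$ standard Gaussian variables is at most $(1+o(1))\sqrt{2\log L}$ with high probability.

The second fact is Cram\'er's theorem~\cite[Chapter~VIII]{Petrov75}. Let $W_{1},W_{2},\ldots$ be independent and identically distributed, with zero mean, unit variance, and a finite moment generating function near the origin. Then, $\mathbb{P}(\sum_{i=1}^{d}W_{i}\geq t\sqrt{d})/Q(t)\to1$ holds for $0\leq t=o(d^{1/6})$. The assumption $\gamma\in(0,1)$ implies $\log L=O(\log d)$. For fixed $\beta>0$, we thus have
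\begin{equation} \label{Cramer}
\mathbb{P}\left(\sum_{i=1}^{d}W_{i}\geq\beta\sqrt{d\log L}\right)=L^{-\beta^{2}/2+o(1)}.
\end{equation}

By symmetry, we may fix the transmitted signal and let the first block be active. The other $L-1$ blocks are independent and contain only noise.

\subsection{Proof of Theorem~\ref{theorem_converse} for $\mathcal{A}_{\epsilon}$}
Every signal has unit norm, and $V=1-\epsilon/L\to1$. Write the $l$th block of the observation as $(y_{l,0},\y_{l}')$ with $\y_{l}'\in\mathbb{R}^{d}$.

To bound the MMSE, select the block with the largest $y_{l,0}$. Output $\sqrt{\epsilon}$ in its first position and zero elsewhere. The mean of $y_{1,0}$ is $\sqrt{2s\epsilon\log L}$. For $s>1/\epsilon$, the selection is therefore correct with high probability. The square error is $1-\epsilon$ for a correct selection and at most $2$ otherwise. This proves the first claim.

The ML estimator selects the block with the largest score
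\begin{equation}
S_{l}=\sqrt{\epsilon}\,y_{l,0}+\sqrt{1-\epsilon}\,\|\y_{l}'\|.
\end{equation}
For the active block, we have
\begin{equation}
\E[\|\y_{1}'\|]\leq\sqrt{d+a^{2}}=\sqrt{d}+o(1).
\end{equation}
The score is a $1$-Lipschitz function of the noise, so that its variance is at most $1$ by the Gaussian Poincar\'e inequality. With high probability,
\begin{equation} \label{active_score}
S_{1}\leq\sqrt{(1-\epsilon)d}+\{\epsilon\sqrt{2s}+o(1)\}\sqrt{\log L}.
\end{equation}

For an inactive block, fix $\alpha,\beta>0$ with $\alpha^{2}+\beta^{2}<2$, and consider the two independent events
\begin{equation}
y_{l,0}\geq\alpha\sqrt{\log L},\quad \|\y_{l}'\|^{2}\geq d+\beta\sqrt{2d\log L}.
\end{equation}
Applying (\ref{Cramer}) to $W_{i}=(Z_{i}^{2}-1)/\sqrt{2}$, we find that their joint probability is $L^{-(\alpha^{2}+\beta^{2})/2+o(1)}$. This probability multiplied by $L-1$ tends to infinity. With high probability, therefore, both events occur in some inactive block.

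The second event implies $\|\y_{l}'\|\geq\sqrt{d}+\beta\sqrt{(\log L)/2}-o(1)$. For that block, we obtain
\begin{align}
S_{l}&\geq\sqrt{(1-\epsilon)d}-o(1)\nonumber\\
&\quad+\left(\alpha\sqrt{\epsilon}+\beta\sqrt{\frac{1-\epsilon}{2}}\right)\sqrt{\log L}. \label{inactive_score}
\end{align}
The supremum of the coefficient of $\sqrt{\log L}$ over $\alpha^{2}+\beta^{2}<2$ is $\sqrt{1+\epsilon}$. If $2s\epsilon^{2}<1+\epsilon$ holds, we can choose $\alpha$ and $\beta$ so that (\ref{inactive_score}) exceeds (\ref{active_score}) for large $L$. The ML estimator then selects an inactive block with high probability, in which case its square error is $2$. Since the error is bounded, $\mle(a)/V\to2$ follows.

\subsection{Proof of Theorem~\ref{theorem_converse} for $\mathcal{B}_{p}$}
Every signal has the squared norm $k$, and $V=k(1-p/L)$. Write the $l$th block of the observation as $(y_{l,1},\ldots,y_{l,d})$.

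To bound the MMSE, select the block with the largest value of $d^{-1/2}\sum_{i}y_{l,i}$. Output $p$ in all its positions and zero elsewhere. The statistic has unit variance, and its mean in the active block is $ak/\sqrt{d}=\sqrt{2sp\log L}$. For $s>1/p$, the selection is correct with high probability. The square error is $k(1-p)$ for a correct selection and at most $2k$ otherwise. This proves the first claim.

The ML score $S_{l}$ is the sum of the $k$ largest elements in block~$l$. We compare it with
\begin{equation}
U_{l}=k\theta+\sum_{i=1}^{d}(y_{l,i}-\theta)_{+},
\end{equation}
where $\theta$ is given in (\ref{theta_tau}). Let $y_{l,(i)}$ be the $i$th largest element in the block, and let $n_{l}$ be the number of elements above $\theta$. The difference $U_{l}-S_{l}$ is the sum of $|y_{l,(i)}-\theta|$ over $\min\{k,n_{l}\}<i\leq\max\{k,n_{l}\}$. Thus,
\begin{equation} \label{trimming}
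0\leq U_{l}-S_{l}\leq|n_{l}-k|\,|y_{l,(k)}-\theta|.
\end{equation}

The Dvoretzky-Kiefer-Wolfowitz inequality~\cite{Massart90} states that the empirical distribution function of $d$ independent samples has uniform error larger than $\delta$ with probability at most $2e^{-2d\delta^{2}}$. Take $\delta=\sqrt{(\log L)/d}$. With probability at least $1-2/L$, all inactive blocks satisfy
\begin{equation}
|n_{l}-k|\leq d\delta,\quad |Q(y_{l,(k)})-p|\leq\delta.
\end{equation}
Since $Q'(\theta)\neq0$ holds, the latter bound implies $|y_{l,(k)}-\theta|=O(\delta)$. From (\ref{trimming}) we obtain $S_{l}\geq U_{l}-O(\log L)$, uniformly over the inactive blocks.

In an inactive block, $U_{l}$ has the mean $\bar{U}=k\theta+d\,\E[(Z-\theta)_{+}]$ and the variance $d\tau^{2}$. For any fixed $\beta\in(0,\sqrt{2})$, (\ref{Cramer}) and the independence of the blocks imply
\begin{equation} \label{inactive_binary}
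\max_{l\geq2}S_{l}\geq\bar{U}+\{\beta\tau-o(1)\}\sqrt{d\log L}
\end{equation}
with high probability.

For the active block, note that $t\mapsto\E[(Z+t-\theta)_{+}]$ has the derivative $p$ at $t=0$, and that its second derivative is at most $1$. Hence,
\begin{align}
\E[U_{1}]&\leq\bar{U}+k(ap+a^{2}/2)\nonumber\\
&=\bar{U}+\sqrt{2sp^{3}d\log L}+s\log L.
\end{align}
The variance of $U_{1}$ is at most $d$. Using $S_{1}\leq U_{1}$, we have
\begin{equation} \label{active_binary}
S_{1}\leq\bar{U}+\{\sqrt{2sp^{3}}+o(1)\}\sqrt{d\log L}
\end{equation}
with high probability.

If $sp^{3}<\tau^{2}$ holds, we can choose $\beta<\sqrt{2}$ so that (\ref{inactive_binary}) exceeds (\ref{active_binary}) for large $L$. The ML estimator then selects an inactive block with high probability, in which case its square error is $2k$. Thus, $\mle(a)/V\to2$ holds.

It remains to evaluate $\tau^{2}/p^{2}$. Gaussian integration by parts gives $\E[Z(Z-\theta)_{+}]=p$. Since $(Z-\theta)_{+}$ is not an affine function of $Z$, the Cauchy-Schwarz inequality yields $\tau^{2}>p^{2}$. As $p\to0$, we have $\theta^{2}\sim2\log(1/p)$ and
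\begin{equation}
\E[(Z-\theta)_{+}^{j}]=\frac{e^{-\theta^{2}/2}}{\sqrt{2\pi}}\int_{0}^{\infty}t^{j}e^{-\theta t-t^{2}/2}dt\sim\frac{j!\,p}{\theta^{j}}
\end{equation}
for $j\in\{1,2\}$. Therefore, $\tau^{2}\sim p/\log(1/p)$ holds.

\subsection{Proof of Corollary~\ref{corollary_two_sided}}
The upper bound in (\ref{C_bounds}) is (\ref{main_bound}) with $b=\sqrt{\rho}a$.

For the lower bounds, suppose
\begin{equation} \label{rho_condition}
\rho<\frac{1+\epsilon}{2\epsilon}.
\end{equation}
We can then choose $s>1/\epsilon$ with $\rho s<(1+\epsilon)/(2\epsilon^{2})$. For $\mathcal{A}_{\epsilon}$ and $a^{2}=2s\log L$, Theorem~\ref{theorem_converse} gives
\begin{equation} \label{two_limits}
\limsup\frac{\mmse(a)}{V}\leq1-\epsilon,\quad\frac{\mle(\sqrt{\rho}a)}{V}\to2.
\end{equation}
Thus, $C(\rho)\geq2/(1-\epsilon)$ holds. For $\rho\geq1$, the condition~(\ref{rho_condition}) is equivalent to $\epsilon<1/(2\rho-1)$. Letting $\epsilon$ approach this value proves the lower bound in (\ref{C_bounds}), as well as $C(1)=\infty$.

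For $\epsilon>1-m$, the limits~(\ref{two_limits}) contradict (\ref{penalty}) for every $\eta>0$. Hence, $\rho_{*}(m)\geq(1+\epsilon)/(2\epsilon)$ holds. Letting $\epsilon\downarrow1-m$ proves the lower bound in (\ref{penalty_bounds}).

Finally, assume $\mmse(a)\leq mV$. Theorem~\ref{theorem_direct} implies
\begin{equation}
\frac{\mle(\sqrt{\rho}a)}{V}\leq\frac{2m\sqrt{\rho}}{\sqrt{\rho}-1},
\end{equation}
which is smaller than $2$ for $\rho>(1-m)^{-2}$. For $\rho>2/(1-m)$, the right-hand side of (\ref{weak_bound}) is $\sqrt{\epsilon}(\sqrt{\epsilon}-\sqrt{2/\rho})$, which is positive and increasing on $\epsilon\geq1-m$. Therefore,
\begin{equation}
\rho_{*}(m)\leq\min\left\{\frac{1}{(1-m)^{2}},\frac{2}{1-m}\right\}.
\end{equation}
The first term is at most $1+3m/(1-m)$ for $m\leq1/2$, and the second term is at most the same value for $m\geq1/2$. This proves the upper bound in (\ref{penalty_bounds}).

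\subsection{Role of Symmetry}
Without symmetry, the ordinary ML estimator can miss the threshold for vanishing error, even if all signals have the same norm. Let $\x=(-1,\boldsymbol{0})$ with probability $1/2$. Otherwise, let $\x=(\sqrt{1-\delta},\sqrt{\delta}\,\bv)$ with a uniformly random unit vector $\bv\in\mathbb{R}^{d}$. Take $a\to\infty$, $\delta\to0$, and $\delta d/a^{2}\to\infty$.

Deciding on the sign of the first element shows $\mmse(a)\to0$, while $V\to1$ holds. Now transmit $(-1,\boldsymbol{0})$ at amplitude $\sqrt{\rho}a$ for any fixed $\rho$. With high probability, the true point has the score $O(a)$, while the best point in the other component has the score $(1+o(1))\sqrt{\delta d}$. The ordinary ML estimator selects the wrong component, so that its square error is at least $2-o(1)$. Theorem~\ref{theorem_direct} shows that calibration removes this failure.

\section{Conclusions} \label{sec4}
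The optimality of the ML threshold in \cite{Takeuchi26} for constant-amplitude sparse signals is a consequence of symmetry. It holds for every geometrically uniform signal set with its uniform prior, and the two errors obey a dimension-free inequality. The optimality stops at vanishing error. When the MMSE is a fraction $m$ of the prior variance, the worst-case relative increase in SNR required by the ML estimator is of exact order $m/(1-m)$. This order is attained by signals with sublinear sparsity.

The constants remain open. In particular, (\ref{C_bounds}) places $C(\rho)-2$ only between the orders $\rho^{-1}$ and $\rho^{-1/2}$ as $\rho\to\infty$. It would be interesting to know whether the sets $\mathcal{A}_{\epsilon}$ are extremal, i.e.\ whether the lower bounds in Corollary~\ref{corollary_two_sided} are equalities.

\appendices
\section{Proofs of Lemmas}
\subsection{Proof of Lemma~\ref{lemma_area}} \label{proof_lemma_area}
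For any $a,b\geq0$, realize $\y_{a}$ and $\y_{b}$ with the same $\x$ and $\z$. The pair $(\y_{b},\hat{\x}_{a})$ is feasible for $F(b)$, so that
\begin{equation}
F(b)\geq\E[\langle\y_{b},\hat{\x}_{a}\rangle]=F(a)+(b-a)r(a).
\end{equation}
Exchanging $a$ and $b$, we obtain
\begin{equation}
(b-a)r(a)\leq F(b)-F(a)\leq(b-a)r(b)
\end{equation}
for $a<b$. Thus, $r$ is non-decreasing. Summing these inequalities over a partition of $[a,b]$ and refining the partition proves (\ref{area}). Since $\hat{\x}_{0}$ is independent of the zero-mean vector $\x$, we have $r(0)=0$.

\subsection{Proof of Lemma~\ref{lemma_replica}} \label{proof_lemma_replica}
Given $\y=\y_{a}$, the vectors $\x$ and $\x'$ are independent and identically distributed. This implies the claim on the marginals and (\ref{replica_moments}). The Markov chain $\x\to\y\to\x'$ gives $I(\x;\x')\leq I(a)$.

Let $f$ be the density of $\y$, and let $P$ be the distribution of $(\x,\x',\y)$. With respect to the product of $\mu$, $\mu$, and the Lebesgue measure, $P$ has the density
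\begin{align}
&\frac{\phi(\y-a\x)\phi(\y-a\x')}{f(\y)}\nonumber\\
&\quad=e^{a^{2}\langle\x,\x'\rangle}\,\frac{\phi(\y)}{f(\y)}\,\phi(\y-a\x-a\x').
\end{align}
Let $\tilde{P}$ be the distribution under which $\x$ and $\x'$ are independent samples from $\mu$, and $\y$ is conditionally Gaussian with mean $a(\x+\x')$ and covariance $\boldsymbol{I}_{N}$. Its density is the last factor above. Thus,
\begin{equation}
D(P\|\tilde{P})=a^{2}q(a)-D(f\|\phi)\leq a^{2}q(a).
\end{equation}
Discarding $\y$ does not increase the divergence. Therefore,
\begin{equation}
I(\x;\x')=D(\kappa_{a}\|\mu\otimes\mu)\leq a^{2}q(a).
\end{equation}

\subsection{Proof of Lemma~\ref{lemma_transport}} \label{proof_lemma_transport}
Talagrand's inequality~\cite{Talagrand96} states that any distribution $\nu$ on $\mathbb{R}^{N}$ has a coupling with $\Gauss$ whose mean-square distance is at most $2D(\nu\|\Gauss)$. For each value of $\bw$, take an optimal coupling of $P_{\bv|\bw}$ and $\Gauss$ for the quadratic cost. These couplings can be selected measurably in $\bw$~\cite[Corollary~5.22]{Villani09}.

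Given $(\bv,\bw)$, draw $\z'$ from the corresponding conditional distribution, independently of all other variables. The distribution of $\z'$ given $\bw$ is $\Gauss$, so that $\z'$ is independent of $\bw$. Averaging Talagrand's inequality over $\bw$ gives $\E[\|\bv-\z'\|^{2}]\leq2K$.

\end{document}
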